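\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{Correcting Outliers in System Identification:\\ a Sign Correlation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Bai and Cho proved that $\ell_1$ minimization with a Gaussian Toeplitz matrix corrects an explicit fraction of arbitrary outliers, with exponentially small probability of failure. We give an elementary proof of their theorem, with a larger fraction. The key fact is that multiplying one column of the matrix by the signs of another gives an i.i.d.\ sequence. With $m$ unknown parameters, recovery then follows from the scalar Chernoff bound for $m(m+1)$ i.i.d.\ sums. No net, Lipschitz concentration inequality or enumeration of outlier positions is needed. The same fact proves their results on noisy observations and on binary inputs.
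\end{abstract}

\section{Introduction}

Consider a finite impulse response system with parameter vector $\x\in\R^m$, driven by inputs $h_{-m+2},\dots,h_n$. Its $n$ outputs form the vector $H\x$, where
\begin{equation}\label{eq:H}
H=\begin{bmatrix}
h_{-m+2}&h_{-m+3}&\cdots&h_1\\
h_{-m+3}&h_{-m+4}&\cdots&h_2\\
\vdots&\vdots&&\vdots\\
h_{n-m+1}&h_{n-m+2}&\cdots&h_n
\end{bmatrix},
\qquad H_{ij}=h_{i+j-m}.
\end{equation}
Up to the order of its columns, $H$ is a Toeplitz matrix. The measurements are
\[
\y=H\x+\e+\w,
\]
where $\e$ is a sparse vector of outliers and $\w$ is noise. Throughout, $m$ is fixed and $n$ grows. The least absolute deviation estimate $\hat\x$ is any solution of
\begin{equation}\label{eq:l1}
\min_{u\in\R^m}\|\y-Hu\|_1 .
\end{equation}

The use of \eqref{eq:l1} for error correction was studied by Cand\`es and Tao \cite{CT}. For a matrix with independent Gaussian entries, Dwork, McSherry and Talwar \cite{DMT} found the sharp correctable fraction, about $0.239$. Karmalkar and Price \cite{KP} gave a short analysis that also covers sparse parameters. Recovery conditions for a given deterministic matrix appear in \cite{SWM,BO}. For the matrix \eqref{eq:H}, whose rows are dependent, Xu, Bai and Cho \cite{XBC} proved that Gaussian inputs allow an explicit fraction of outliers to be corrected, uniformly over their positions and values. They also proved consistency under noise and treated binary inputs.

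The proof in \cite{XBC} first fixes a direction $z$. It applies Gaussian concentration to $\|Hz\|_1$, extracts independent rows, and takes a union bound over the possible supports of $\e$. It then reaches all directions by an infinite expansion over a net of the sphere. Nets are also used in \cite{DMT,KP}, and by Kim and Lavaei \cite{KL} for a related identification problem with random attack times. Another route is to split the rows of $H$ into residue classes modulo $m$ and quote \cite{DMT} or \cite{KP} for each class. This gives a fraction of about $0.239/m$, but leaves the concentration and net arguments inside the quoted theorem.

Our contribution is a proof that needs none of these steps. We test $Hz$ against the signs of a single column of $H$, the one whose coefficient in $z$ is largest in magnitude. There are only $m$ such test vectors, and their inner products with the columns of $H$ are sums of i.i.d.\ variables.

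The ingredients have precedents. Jacques \cite{Jacques}, building on Plan and Vershynin \cite{PV}, bounds an $\ell_1$ norm from below by using the signs produced by the dominant coordinates; his argument quotes a uniform estimate for matrices with independent Gaussian entries. Correlating a time series with lagged signs is the idea of the Cauchy estimator of So and Shin \cite{SS}. The truncation that we use to bound a sum of largest terms is familiar from Rockafellar and Uryasev \cite{RU}.

Section~\ref{sec:outliers} proves the main theorem. Section~\ref{sec:noise} adds noise, and Section~\ref{sec:other} treats other input distributions. Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:end} concludes.

\section{With Outliers Alone}\label{sec:outliers}

In this section $\w=0$. We say that $H$ \emph{corrects a fraction $\beta$} if, for every $\x\in\R^m$ and every $\e$ with at most $\beta n$ nonzero entries, $\x$ is the unique solution of \eqref{eq:l1} for $\y=H\x+\e$. Let $\Phi$ be the standard Gaussian distribution function. The following result contains Theorem~2.1 of \cite{XBC}, whose hypothesis is \eqref{eq:XBC}.

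\begin{theorem}\label{thm:main}
Let the inputs be i.i.d.\ $N(0,1)$, and let
\[
0<\beta<\beta_m:=2\Bigl(1-\Phi\bigl(\sqrt{2\log(2m)}\bigr)\Bigr).
\]
Then there is $c_1>0$ such that, for all large $n$, $H$ corrects a fraction $\beta$ with probability at least $1-e^{-c_1n}$.

This range includes every $\beta\in(0,1)$ that satisfies, for some $\mu>0$ and $0<\delta<1$,
\begin{multline}\label{eq:XBC}
\beta\log\frac1\beta+(1-\beta)\log\frac1{1-\beta}
+m\beta\Bigl[\log2+\frac{m\mu^2}{2}+\log\Phi(\mu\sqrt m)\Bigr]\\
+\Bigl(\frac1{2m-1}-\beta\Bigr)
\Bigl[\log2+\frac{\mu^2(1-\delta)^2}{2}+\log\bigl(1-\Phi(\mu(1-\delta))\bigr)\Bigr]<0 .
\end{multline}
\end{theorem}

\noindent\textbf{Remark.} The outliers may be chosen with full knowledge of $H$ and $\x$.

\medskip
The proof uses two lemmas. Lemma~\ref{lem:sign} deals with the dependence among the entries of $H$, and Lemma~\ref{lem:recovery} proves recovery. After that it remains only to compute the constant.

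We write $X$ for a variable distributed as one input, and $u_+=\max(u,0)$. We set $\sgn u=1$ for $u\ge0$ and $\sgn u=-1$ otherwise. The only tail estimate in this section is the scalar Chernoff bound: if $Y_1,Y_2,\dots$ are i.i.d.\ and $Ee^{s|Y_1|}<\infty$ for some $s>0$, then for each $\epsilon>0$ there is $c>0$ with
\begin{equation}\label{eq:chernoff}
P\Bigl(\Bigl|\frac1n\sum_{i=1}^nY_i-EY_1\Bigr|>\epsilon\Bigr)\le2e^{-cn}.
\end{equation}
This is Markov's inequality, since $Ee^{\pm\lambda(Y_1-EY_1)-\lambda\epsilon}=1-\lambda\epsilon+O(\lambda^2)<1$ for small $\lambda>0$.

\begin{lemma}\label{lem:sign}
Let the inputs be i.i.d.\ and symmetric about $0$, and let $j\ne l$. If each $s_i\in\{-1,1\}$ is a measurable function of $H_{ij}$, then $s_1H_{1l},\dots,s_nH_{nl}$ are i.i.d.\ copies of $X$.
\end{lemma}

\begin{proof}
Suppose $l>j$. The sign $s_i$ and the first $i-1$ products depend only on inputs earlier than $H_{il}=h_{i+l-m}$. Given those inputs, $s_iH_{il}$ has the law of $X$, by symmetry. For $l<j$, reverse time.
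\end{proof}

\begin{lemma}\label{lem:recovery}
Let the inputs be i.i.d.\ and symmetric about $0$, with $Ee^{s|X|}<\infty$ for some $s>0$. For $\beta\in(0,1)$ and $\tau\ge0$, put
\[
a=E|X|,\qquad T=\beta\tau+E(|X|-\tau)_+ .
\]
If $2mT<a$, then there is $c_1>0$ such that, for all large $n$, $H$ corrects a fraction $\beta$ with probability at least $1-e^{-c_1n}$.
\end{lemma}

\begin{proof}
Let $\epsilon=(a-2mT)/(4m)$. Consider, for all $j$ and all $l\ne j$, the inequalities
\begin{gather*}
\sum_{i=1}^n|H_{ij}|\ge n(a-\epsilon),\qquad
\Bigl|\sum_{i=1}^n\sgn(H_{ij})H_{il}\Bigr|\le n\epsilon,\\
\sum_{i=1}^n(|H_{ij}|-\tau)_+\le n\bigl(E(|X|-\tau)_++\epsilon\bigr).
\end{gather*}
Each of these $m(m+1)$ sums has i.i.d.\ terms; for the signed sums this is Lemma~\ref{lem:sign}. By \eqref{eq:chernoff}, the inequalities hold together with probability at least $1-2m(m+1)e^{-cn}$ for some $c>0$. This exceeds $1-e^{-cn/2}$ for large $n$. Assume that they hold.

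Let $\e$ have support $K$ with $|K|\le\beta n$, and let $z\ne0$. The triangle inequality gives the standard comparison of the objective at $\x-z$ and at $\x$:
\begin{equation}\label{eq:gap}
\|\e+Hz\|_1-\|\e\|_1\ \ge\ \|Hz\|_1-2\sum_{i\in K}|(Hz)_i| .
\end{equation}
It suffices to show that the right side is positive. Multiplying $z$ by a nonzero scalar, we may assume that $z_j=\|z\|_\infty=1$ for some $j$. Testing against the signs of column $j$ gives
\[
\|Hz\|_1\ge\sum_{i=1}^n\sgn(H_{ij})(Hz)_i
=\sum_{i=1}^n|H_{ij}|+\sum_{l\ne j}z_l\sum_{i=1}^n\sgn(H_{ij})H_{il}
\ge n(a-m\epsilon).
\]
On the other hand, $|u|\le\tau+(|u|-\tau)_+$ gives
\[
\sum_{i\in K}|(Hz)_i|\le\sum_{l=1}^m\sum_{i\in K}|H_{il}|
\le\sum_{l=1}^m\Bigl(\beta n\tau+\sum_{i=1}^n(|H_{il}|-\tau)_+\Bigr)
\le mn(T+\epsilon).
\]
Hence the right side of \eqref{eq:gap} is at least $n(a-2mT-3m\epsilon)=nm\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
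Given $\beta\in(0,1)$, choose $\tau>0$ with $P(|X|>\tau)=\beta$. Then $a=\sqrt{2/\pi}$ and
\[
T=E\bigl[|X|1_{\{|X|>\tau\}}\bigr]=ae^{-\tau^2/2}.
\]
So $2mT<a$ is equivalent to $\beta<\beta_m$, and Lemma~\ref{lem:recovery} gives the first assertion.

Now assume \eqref{eq:XBC}; we must check that $2mT<a$. The function
\[
\Lambda(s)=\log Ee^{s|X|}=\log2+s^2/2+\log\Phi(s)
\]
is strictly increasing, with $\Lambda(0)=0$. The two brackets in \eqref{eq:XBC} are $\Lambda(\mu\sqrt m)>0$ and $\Lambda(-\mu(1-\delta))<0$. Put $\theta=1/(2m-1)\le1$. The first three terms of \eqref{eq:XBC} are positive, so $0<\theta-\beta\le\theta(1-\beta)$. Bounding each of the four terms from below, we get
\[
\beta\bigl[\Lambda(\mu)-\log\beta\bigr]
+\theta(1-\beta)\bigl[\Lambda(-\mu)-\log(1-\beta)\bigr]<0 .
\]
For an event $A$ of probability $p>0$, Jensen's inequality gives $Ee^{s|X|}\ge p\exp\bigl(sE[|X|1_A]/p\bigr)$, that is, $p[\Lambda(s)-\log p]\ge sE[|X|1_A]$. Apply this to $\{|X|>\tau\}$ with $s=\mu$, and to its complement with $s=-\mu$. The result is
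\[
0>\mu T-\theta\mu(a-T)=\theta\mu(2mT-a).\qedhere
\]
\end{proof}

If the outliers are fixed before the inputs are drawn, any fraction below $1$ can be corrected. This is Theorem~2.7 of \cite{XBC}. We prove it at the end of the next section.

\begin{theorem}\label{thm:weak}
Let the inputs be i.i.d.\ $N(0,1)$ and let $0<\beta<1$. For each $n$, let $\e$ be a deterministic vector with at most $\beta n$ nonzero entries, and let $\y=H\x+\e$. Then $\x$ is the unique solution of \eqref{eq:l1} with probability tending to $1$.
\end{theorem}

\section{With Outliers and Noise Together}\label{sec:noise}

Lemma~\ref{lem:sign} also gives the consistency result, Theorem~3.1 of \cite{XBC}.

\begin{theorem}\label{thm:noise}
Let the inputs be i.i.d.\ $N(0,1)$, and let $r=\e+\w$ be deterministic or independent of the inputs. Suppose that for every $t>0$ there is $\alpha(t)>0$ such that, with probability tending to $1$, at least $\alpha(t)n$ entries of $r$ lie in $[-t,t]$. Then $\|\hat\x-\x\|_2\to0$ in probability, uniformly over the solutions $\hat\x$ of \eqref{eq:l1}.
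\end{theorem}

Independence is implicit in \cite{XBC}, where the proof treats the entries of $r$ as constants. It cannot be dropped. Indeed, take $\w=0$, $v\ne0$ and $0<\beta'<\beta_m$, and obtain $\e$ from $Hv$ by setting its first $\lfloor\beta'n\rfloor$ entries to zero. A positive fraction of the entries of $r$ vanish, yet Theorem~\ref{thm:main} gives $\hat\x=\x+v$ with high probability.

As in \cite{Pollard,XBC}, convexity reduces the problem to the boundary of a small neighborhood of $\x$. We take this neighborhood to be a cube, so that one sign vector handles a whole face.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Fix $t>0$ and condition on a value of $r$ with at least $\alpha n$ entries in $[-t,t]$, where $\alpha=\alpha(t)$. The function
\[
F(z)=\|r+Hz\|_1-\|r\|_1
\]
is convex, $F(0)=0$, and $F(\x-\hat\x)\le0$ for every solution $\hat\x$.

Consider the face $z_j=\sigma t$ of the cube $[-t,t]^m$, where $\sigma=\pm1$. Put $s_i=\sgn(r_i+\sigma tH_{ij})$. Since $\|r+Hz\|_1\ge\sum_is_i(r+Hz)_i$, every $z$ on this face satisfies
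\begin{equation}\label{eq:face}
\frac{F(z)}t\ge D-\sum_{l\ne j}|C_l|,
\end{equation}
where
\[
D=\sum_{i=1}^n\frac{|r_i+\sigma tH_{ij}|-|r_i|}{t},\qquad
C_l=\sum_{i=1}^ns_iH_{il}.
\]
By Lemma~\ref{lem:sign}, each $C_l$ has mean $0$ and variance $n$. The terms of $D$ are independent and bounded in magnitude by $|H_{ij}|$, so $D$ has variance at most $n$. Symmetry and the identity $|b+u|+|b-u|=2\max(|b|,|u|)$ give
\[
ED=\sum_{i=1}^nE\bigl(|X|-|r_i|/t\bigr)_+\ge\kappa\alpha n,
\qquad \kappa:=E(|X|-1)_+>0 .
\]
By Chebyshev's inequality, each of the $m$ variables $D$ and $C_l$, $l\neq j$, deviates from its mean by $\kappa\alpha n/m$ or more with probability at most $m^2/(\kappa^2\alpha^2n)$. If none does, \eqref{eq:face} shows that $F>0$ on the face.

If $F>0$ on all $2m$ faces, then convexity and $F(0)=0$ give $F(z)>0$ whenever $\|z\|_\infty\ge t$. Therefore
\begin{equation}\label{eq:finite}
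P\bigl(\text{some solution has }\|\hat\x-\x\|_\infty\ge t\ \big|\ r\bigr)
\le\frac{2m^4}{\kappa^2\alpha^2n}.
\end{equation}
The values of $r$ that we excluded have probability tending to $0$. Since $t$ is arbitrary and $\|z\|_2\le\sqrt m\,\|z\|_\infty$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For $r=\e$, the bound \eqref{eq:finite} holds with $\alpha=1-\beta$ for every $t>0$. As $t\downarrow0$, its events increase to the event that some solution differs from $\x$. That event therefore has probability at most $2m^4/(\kappa^2(1-\beta)^2n)$.
\end{proof}

\section{Extensions to Other Input Distributions}\label{sec:other}

Lemma~\ref{lem:recovery} does not require Gaussian inputs. It gives the following extension of the result for binary inputs, Theorem~4.1 of \cite{XBC}.

\begin{theorem}\label{thm:other}
Let the inputs be i.i.d.\ and symmetric about $0$, with $E|X|>0$ and $Ee^{s|X|}<\infty$ for some $s>0$. Then there are $\beta>0$ and $c_1>0$ such that, for all large $n$, $H$ corrects a fraction $\beta$ with probability at least $1-e^{-c_1n}$. For equiprobable $\pm1$ inputs, any $0<\beta<1/(2m)$ may be used.
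\end{theorem}

\begin{proof}
Choose $\tau$ so large that $2mE(|X|-\tau)_+<E|X|$. Then Lemma~\ref{lem:recovery} applies for all small $\beta>0$. For $\pm1$ inputs take $\tau=1$, so that $a=1$ and $T=\beta$.
\end{proof}

\section{Numerical Values of the Thresholds}\label{sec:num}

Theorem~\ref{thm:main} covers the range \eqref{eq:XBC} for every $m$. To gauge the improvement, drop the first two terms of \eqref{eq:XBC} and use $\Lambda(s)\ge as$. This gives $m^{3/2}\beta<\theta-\beta$, so \eqref{eq:XBC} forces
\[
\beta<b_m:=\frac1{(2m-1)(1+m^{3/2})}.
\]
Thus $b_m$ has order $m^{-5/2}$, whereas the Gaussian tail asymptotics give $\beta_m\sim1/\bigl(2m\sqrt{\pi\log(2m)}\bigr)$. Some rounded values follow.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$m$&2&3&5&10\\ \hline
$\beta_m$, from Theorem~\ref{thm:main}&0.096&0.058&0.032&0.014\\ \hline
$b_m$, an upper bound on the range \eqref{eq:XBC}&0.087&0.032&0.009&0.002\\ \hline
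\end{tabular}
\end{center}

For $m=1$, the value $\beta_1\approx0.239$ is the sharp constant of \cite{DMT,KP}. For $m\ge2$, $\beta_m$ is not sharp: it lies below the fraction $\beta_1/m$ obtained by quoting those papers, as described in the introduction.

\section{Concluding Remarks}\label{sec:end}

We have derived the recovery and consistency theorems of Xu, Bai and Cho from tail bounds for finitely many scalar sums. Normalizing in $\ell_\infty$ singles out one column of $H$, and the signs of that column control a whole face of the cube. The time ordering of the inputs makes the resulting products independent, and one truncation handles all outlier positions at once.

\begin{thebibliography}{99}

\bibitem{BO}
L.~Bako and H.~Ohlsson, Analysis of a nonsmooth optimization approach to robust estimation, arXiv:1402.1899, 2014.

\bibitem{CT}
E.~J.~Cand\`es and T.~Tao, Decoding by linear programming, \emph{IEEE Trans. Inform. Theory} 51 (2005), 4203--4215.

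\bibitem{DMT}
C.~Dwork, F.~McSherry and K.~Talwar, The price of privacy and the limits of LP decoding, \emph{Proc. ACM Symposium on Theory of Computing}, 2007, 85--94.

\bibitem{Jacques}
L.~Jacques, On the optimality of a $\ell_1/\ell_1$ solver for sparse signal recovery from sparsely corrupted compressive measurements, arXiv:1303.5097, 2013.

\bibitem{KP}
S.~Karmalkar and E.~Price, Compressed sensing with adversarial sparse noise via L1 regression, arXiv:1809.08055, 2018.

\bibitem{KL}
J.~Kim and J.~Lavaei, System identification from partial observations under adversarial attacks, arXiv:2504.00244, 2025.

\bibitem{PV}
Y.~Plan and R.~Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach, \emph{IEEE Trans. Inform. Theory} 59 (2013), 482--494.

\bibitem{Pollard}
D.~Pollard, Asymptotics for least absolute deviation regression estimators, \emph{Econometric Theory} 7 (1991), 186--199.

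\bibitem{RU}
R.~T.~Rockafellar and S.~Uryasev, Optimization of conditional value-at-risk, \emph{Journal of Risk} 2 (2000), 21--41.

\bibitem{SWM}
Y.~Sharon, J.~Wright and Y.~Ma, Minimum sum of distances estimator: robustness and stability, \emph{Proc. American Control Conference}, 2009, 524--530.

\bibitem{SS}
B.~S.~So and D.~W.~Shin, Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals, \emph{Econometric Theory} 15 (1999), 165--176.

\bibitem{XBC}
W.~Xu, E.-W.~Bai and M.~Cho, Outliers and random noises in system identification: a compressed sensing approach, arXiv:1207.4104, 2012. Journal version: System identification in the presence of outliers and random noises: a compressed sensing approach, \emph{Automatica} 50 (2014), 2905--2911. Theorem numbers refer to the arXiv version.

\end{thebibliography}

\end{document}
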